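# Link-State Routing with Hop-by-Hop Forwarding Can Find Near-Optimal Traffic Engineering with Polylogarithmically Many Alarms per Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Chiang and Rexford showed how link-state routing can realize optimal traffic engineering when an operator computes the link weights from the traffic matrix. We show that a network can come arbitrarily close to the optimum with neither the operator nor the matrix. In our protocol, REFT, the only traffic feedback is a one-bit alarm flooded by an overloaded link. Forwarding is destination-based, hop-by-hop and loop-free in every round.

We work in a synchronous fluid model on any directed network with $N$ nodes. The routers know a compact, convex, downward-closed set $\mathcal K$ of acceptable link loads, and the traffic is assumed to remain routable within $\mathcal K$. Every round without an alarm then has loads in $(1+\varepsilon)\mathcal K$. Over any sequence of link failures and demand increases, each link sends $O(\varepsilon^{-2}\log(N/\varepsilon)\log(NU/\varepsilon))$ alarms in total, where $U$ is the ratio of the largest to the smallest per-link limit in $\mathcal K$. Demand decreases add a term linear in their total size. The bound is per link, not on the number of rounds, and the forwarding tables depend on the timing of past alarms. We also prove that feedback is needed. Without it, loop-free destination-based routing can require $\Omega(N/\alpha^2)$ bits per link to stay within a factor $\alpha$ of the optimal maximum utilization after $O(\log N)$ failures.

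**Keywords:** Interior gateway protocol, traffic engineering, adaptive routing, link failures, online optimization.

## I. INTRODUCTION

A link-state protocol floods a little information about each link and lets every router derive its own forwarding table. When a link fails, the routers restore connectivity without help. They do not restore a good distribution of traffic. That task, Traffic Engineering (TE), is left to an operator.

Xu, Chiang and Rexford [1] showed that link weights are expressive enough for optimal TE. Their protocol, PEFT, splits traffic exponentially in path length. It removes the optimality gap of OSPF [2] and gives a guarantee that its predecessor DEFT [3] lacked. SPEF [4] does the same on shortest paths with two weights per link. In both cases the weights are tuned to one topology and one traffic matrix, and must be recomputed when either changes. Yet avoiding central reconfiguration after a change is the main reason given in [1] for using link-state routing, and robust TE is left there as a future direction.

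The obvious remedy is to let a congested link raise its own weight. Load-sensitive weights have been known to oscillate since the ARPANET [5]. The question is therefore quantitative: *can hop-by-hop link-state routing find and keep a near-optimal distribution of traffic while each link is overloaded, and speaks, only a few times?*

We show that it can, with a protocol called Relative Exponential Flow-spliTting (REFT). Suppose that routers act in synchronous rounds and that the traffic remains routable within a known set of acceptable loads. If links fail and demands grow arbitrarily, each link sends polylogarithmically many one-bit alarms during the entire execution (Theorem 2). The bound does not grow with the number of failures or with the lengths of the paths. The result covers any continuous, convex, nondecreasing objective that vanishes at zero load, with the error measured by scaling the loads. A crude lower bound on the optimal value suffices (Corollary 1). Theorem 3 shows that no small amount of precomputed link state can replace the alarms.

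**TABLE I.** Comparison of TE schemes. $L$ is the largest number of hops in an allowed path. New results are in italics.

| | Demands known to | Forwarding | Updates per link, for fixed $\varepsilon$ |
|---|---|---|---|
| PEFT [1] | Operator | Hop-by-hop, cycles possible | Asymptotic convergence |
| HALO [7] | Nobody | Hop-by-hop | Asymptotic convergence |
| Awerbuch et al. [8], [9] | Their sources | Source-controlled | $L\cdot$polylog |
| *REFT* | *Nobody* | *Hop-by-hop, loop-free* | *Polylog* |

Table I lists the closest work. Gallager's algorithm [6] and the link-state protocol HALO [7] converge to the optimum without a traffic matrix, but have no comparable bound on updates. The algorithms of Awerbuch, Khandekar and Rao [8], [9] take a number of rounds nearly linear in $L$, which can be $\Theta(N)$. They bound all rounds together, a stronger guarantee when $L$ is small, but each source controls its own flow. In the method of Garg and Könemann [10], and its online use in [11], each link price doubles only a few times. There the good routing is an average of many shortest-path routings, each of which may be badly congested. The fast solver of [12] takes the demands as input. To our knowledge, no earlier hop-by-hop protocol has a polylogarithmic bound on the number of rounds in which a link is overloaded.

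The main new ingredient is Theorem 1. It gives one loop-free table per destination that tracks slowly rising link weights almost perfectly *for all sources at once*. A guarantee for every source holds for every traffic matrix, so the matrix need not be known.

Several ideas in the proof are borrowed. Multiplicative prices come from [10] and its predecessors. Meeting many regret constraints through one weighted combination goes back to Blackwell [13]; see also Blum and Mansour [14]. Exponentials of potential differences per unit length are used for transshipment in [15], and weighted entropy is used for online covering in [16].

Sec. II gives the model. Sec. III develops the theory, which Sec. IV turns into a protocol. Sec. V gives the weight updates and the main theorem. Sec. VI proves lower bounds, and Sec. VII concludes. Three proofs are deferred to the Appendices. Table II collects the notation.

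**TABLE II.** Key notation.

| Notation | Meaning |
|---|---|
| $D(s,t)$ | Demand from $s$ to $t$ |
| $c_e,\ f_e,\ w_e$ | Capacity, load and weight of link $e$ |
| $\bar c_e,\ \tilde c_e$ | Largest acceptable load and current target of $e$ |
| $\Delta_e$ | Increase of $w_e$ at the end of a round |
| $d_u^t$ | Shortest distance from $u$ to $t$ |
| $a_u^t,\ \phi_u^t$ | Account and potential of $u$ for destination $t$ |
| $\Gamma_e^t$ | Traffic-splitting function |

## II. BACKGROUND ON OPTIMAL TE

### A. Definitions of Optimality

The network is a directed graph $G$ with $N\ge2$ nodes and $E$ links, none of them parallel. A load vector $f$ *routes* $D$ if it lists the link totals of a multi-commodity flow for $D$. Optimal TE, the COMMODITY problem of [1], minimizes a convex nondecreasing cost $\Phi(f)$ over the vectors $f\le c$ that route $D$. The standard example is the Maximum Link Utilization (MLU), $\max_e f_e/c_e$.

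We first fix the desired level of performance. An *acceptable set* is a compact convex set $\mathcal K\subset\mathbb R_{\ge0}^E$ that is downward closed and satisfies
$$\bar c_e\triangleq\max\{f_e:f\in\mathcal K\}>0$$
for every link. Let $U=\max_e\bar c_e/\min_e\bar c_e$. The main example is
$$\mathcal K=\{f:\ 0\le f\le c,\ \Phi(f)\le B\}.\tag{1}$$
For MLU this is a box. Sec. V-D removes the need to know the right $B$.

### B. Changing Traffic and Topology

Time proceeds in rounds $q=0,1,\dots$. In round $q$, all routers know $\mathcal K$, the surviving graph $G_q$, and the history of alarms and failures. Each router sets splitting ratios for every destination. A traffic matrix $D_q$, unknown to the routers, is then forwarded as a lossless fluid. Each link observes its own load and may flood an alarm.

Links may fail between rounds but do not return, so $G_{q+1}\subseteq G_q$. An adversary who sees the whole state may choose the failures and the traffic, subject to one condition.

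**Feasibility.** In every round, some vector in $\mathcal K$ routes $D_q$ in $G_q$.

Let $\nu_q$ be the least $\nu\ge0$ such that a vector in $\nu\mathcal K$ routes the departing traffic $(D_q-D_{q+1})^+$ in $G_q$. The *churn* of an execution is $\nu=\sum_q\nu_q$. A round in which every demand falls by at most 1% contributes at most $0.01$. Failures and demand increases contribute nothing.

**Self-Adjusting TE with Link-State Routing:** *Using loop-free, destination-based forwarding, keep the loads in $(1+\varepsilon)\mathcal K$ in every round without an alarm, with as few alarms per link as possible.*

## III. THEORETICAL FOUNDATION: ONE TABLE FOR ALL SOURCES

In this section the positive weights $w(q)$ are given from outside and only increase. Write $\Delta(q)=w(q+1)-w(q)$. The tables of round $q$ are chosen before $\Delta(q)$ is known.

### A. Accounts

Let $g_s^t(q)$ be the expected sum of $\Delta_e(q)$ along the path that a packet takes from $s$ to $t$ in round $q$. Set it to zero if $s$ cannot reach $t$. The *account* of the pair is
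$$a_s^t(q)=\sum_{q'<q}g_s^t(q').\tag{2}$$
Accounts depend only on tables and weights, so every router can compute them. By linearity,
$$\sum_{s,t}D_q(s,t)\,g_s^t(q)=\Delta(q)\cdot f(q).\tag{3}$$

To see their use, take a fixed $D$ that is routable within capacities $c$. Suppose that a link is raised only when its load exceeds $\theta c_e$. Summing (3) gives $\sum D\,a\ge\theta\,c\cdot(w-w(0))$. If the tables ensure $a_s^t\le\beta d_s^t$ for every pair, then also $\sum D\,a\le\beta\,c\cdot w$. For $\theta>\beta$ this bounds the weights. If each raise multiplies a weight by $1+\eta$, it also bounds the number of raises.

We thus want $\beta$ close to 1 with $\eta$ only polylogarithmically small. Informally, PEFT cannot offer both. Its paths are nearly shortest only when the weights are large. But raising the weights along an $L$-hop path then changes that path's share by a factor exponential in $\eta L$. We will instead measure the gap on each link relative to that link's own weight.

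### B. Node Potentials

Fix $0<\delta\le1/20$ and $W\ge1$, and set
$$\Lambda=2\ln(2N^2W),\qquad\lambda=\frac\Lambda\delta,\qquad\eta=\frac{\delta}{2\lambda},\qquad\kappa=(1-\delta)^3.\tag{4}$$
Call the weight sequence *slow* if, in every round, $0\le\Delta_e\le\eta w_e$ for all $e$ and $\max_e w_e\le W\min_e w_e$. Failed links keep a weight for bookkeeping.

Fix a destination $t$ and drop it from the notation. Consider only the nodes that can reach $t$ in $G_q$ and the surviving links between them, except those leaving $t$. Give each node a potential $\phi_u$, with $\phi_t=0$, and define
$$r_{u,v}=\lambda\,\frac{\phi_u-\phi_v-w_{u,v}}{w_{u,v}},\qquad z_u=\lambda\,\frac{\kappa a_u-\phi_u}{d_u}\quad(u\ne t).\tag{5}$$
Let $\Psi(r)=e^r-1-r$ for $r\ge0$, and $\Psi(r)=0$ for $r<0$. Consider the unconstrained convex problem

**POTENTIAL:**
$$\min_\phi\quad F_q(\phi)=\sum_{(u,v)}w_{u,v}\Psi(r_{u,v})+\sum_{u\ne t}d_u\,e^{z_u}.\tag{6}$$

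The first sum penalizes potentials that drop faster than the link weights allow. The second penalizes potentials that lag behind the accounts. Define
$$\Gamma_{u,v}=\Psi'(r_{u,v})=(e^{r_{u,v}}-1)^+,\qquad \operatorname{net}(u)=\sum_v\Gamma_{u,v}-\sum_v\Gamma_{v,u}.\tag{7}$$
Then $\partial F_q/\partial\phi_u=\lambda(\operatorname{net}(u)-e^{z_u})$.

A minimizer exists. Indeed, on a sublevel set the first sum bounds each $\phi_u$ from above along a path to $t$, and the second bounds it from below. At the minimizer, $\Gamma$ is a flow to $t$ in which node $u$ supplies $e^{z_u}$. These supplies are virtual. They give more influence to the sources whose accounts are running high.

An exact minimizer is unnecessary. Let $\phi^{\rm old}$ be the potentials of the previous round, or zero in round 0. Call $\phi$ *admissible* if
$$F_q(\phi)\le F_q(\phi^{\rm old}),\tag{8a}$$
$$\operatorname{net}(u)\ge(1-\delta)e^{z_u}\quad\text{for all }u\ne t.\tag{8b}$$
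The minimizer is admissible. By (8b), every $u\ne t$ has an outgoing link with $\Gamma_{u,v}>0$. Node $u$ splits its traffic for $t$ in proportion to $\Gamma_{u,v}$.

### C. Bounding the Accounts

The analysis rests on the invariant
$$F_q(\phi)\le\sum_u d_u(q)+\Lambda\sum_e w_e(q).\tag{9}$$
The sums on the right range over all original nodes and links. A node that has lost its last path to $t$ keeps its last finite distance. A node that never had a path contributes zero.

**Lemma 1.** *Let the weights be slow. If $\phi$ satisfies (9), then all $r_{u,v}$ and $z_u$ are at most $\Lambda$, and*
$$\phi_u\le(1+\delta)d_u,\qquad a_u\le(1+6\delta)d_u.$$
*If $\phi$ also satisfies (8b), then forwarding is loop-free, and every path used from $u$ ends at $t$ and has length at most $(1+\delta)d_u$. In particular, $g_u\le2\eta d_u$.*

*Proof:* The right side of (9) is at most $(1+\Lambda)N^2W\min_e w_e$. Every term of (6) is nonnegative and has a coefficient of at least $\min_e w_e$. Hence each $\Psi(r_{u,v})$ and each $e^{z_u}$ is at most $(1+\Lambda)N^2W$.

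Since $\Lambda>4$, we have $e^{\Lambda/2}\ge1+\Lambda$, and so $e^\Lambda\ge2(1+\Lambda)N^2W$. Thus $\Psi(\Lambda)\ge(1+\Lambda)N^2W$, which gives $r_{u,v}\le\Lambda$ and $z_u\le\Lambda$.

The first inequality says that $\phi_u-\phi_v\le(1+\delta)w_{u,v}$. Summing along a shortest path gives $\phi_u\le(1+\delta)d_u$. The second gives
$$\kappa a_u\le\phi_u+\delta d_u\le(1+2\delta)d_u,$$
and $(1+2\delta)/\kappa\le1+6\delta$ for $\delta\le1/20$.

A link is used only if $\phi_u-\phi_v>w_{u,v}>0$. So the used links form an acyclic graph, whose only sink is $t$ by (8b). Along a used path from $u$, the weights sum to less than $\phi_u$. The last claim follows from $\Delta_e\le\eta w_e$. ∎

**Lemma 2.** *If the weights are slow and the potentials are admissible in every round, then both $\phi^{\rm old}$ and the chosen $\phi$ satisfy (9) in every round.*

*Proof:* See Appendix A. ∎

The reason is that the two sums in (6) move in opposite directions. Charging the accounts raises the second by about $\lambda\,\Delta\cdot\Gamma$, and raising the weights lowers the first by about the same amount. Each estimate involves one node or one link at a time, so no error accumulates along a path. The two lemmas give the following.

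**Theorem 1.** *Take any slow weight sequence and any sequence of link failures, even if chosen in response to the tables. With admissible potentials, forwarding is loop-free in every round. For every $s$ that can reach $t$ in $G_q$, all paths used from $s$ to $t$ have length at most $(1+\delta)d_s^t(q)$, and*
$$a_s^t(q)\le(1+6\delta)\,d_s^t(q).$$

## IV. A NEW LINK-STATE ROUTING PROTOCOL: REFT

### A. Traffic-Splitting Function

In REFT, router $u$ divides its traffic for $t$ among its outgoing links in proportion to
$$\Gamma^t_{u,v}=\left[\exp\!\Big(-\lambda\,\frac{\phi^t_v+w_{u,v}-\phi^t_u}{w_{u,v}}\Big)-1\right]^+.$$
The numerator plays the role of the distance gap in DEFT and PEFT. Division by $w_{u,v}$ makes the rule independent of scale. Subtracting 1 makes it loop-free.

In each round, a router computes admissible potentials for every destination and installs its own ratios. Once $\Delta$ is known, it obtains all the $g_u^t$ by one topological pass per destination and updates the accounts. All routers run the same deterministic procedure, so they agree. If no weight has changed and no link has failed, they keep the old potentials, which remain admissible.

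**Proposition 1.** *Under the hypotheses of Lemma 2, admissible potentials can be computed with a number of real arithmetic operations and exponentials polynomial in $N$ and $\lambda$.*

See Appendix C for the proof.

### B. Discussion

The data plane is that of PEFT: one ratio per destination and outgoing link, with no tunnels, tags or source addresses. The control plane keeps $O(N^2)$ accounts and potentials, which are never transmitted.

Unlike in PEFT, the tables depend on when the weights changed as well as on their current values. The state of a link is therefore the list of rounds in which it sent an alarm or failed. Rounds in which nothing changes need not be numbered. A restarted router can rebuild its tables from these lists. When $\nu=0$, the next section shows that each list has polylogarithmically many bits for fixed $\varepsilon$.

## V. LINK WEIGHT COMPUTATION FOR REFT

Fix $0<\varepsilon\le1$. Use the parameters (4) with
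$$\delta=\varepsilon/20,\qquad W=2EU/\delta,$$
and let $\theta=1+12\delta$ and $\gamma=1/\lambda$.

### A. Link Targets

In [1], each link is steered toward a "necessary capacity" found by solving COMMODITY. We compute targets from the weights instead. Put $b_e=w_e\bar c_e$ and
$$H(w)=\max\Big\{\sum_e b_e\,x_e^{1-\gamma}\ :\ (\bar c_ex_e)_e\in\mathcal K\Big\}.\tag{10}$$
The maximizer $x$ is unique by strict concavity. The *target* of link $e$ is
$$\tilde c_e=\bar c_e\,x_e^{1-\gamma}\le\bar c_e.\tag{11}$$
If $\mathcal K$ is a box, as it is for MLU, then simply $\tilde c=\bar c$. For other sets we assume that the routers solve (10) exactly.

Feasible points of (10) have coordinates in $[0,1]$, so
$$\max_e b_e\ \le\ \max_{f\in\mathcal K}w\cdot f\ \le\ H(w)\ \le\ \sum_e b_e.\tag{12}$$

**Lemma 3.** *We have $\theta\tilde c\in(1+\varepsilon)\mathcal K$. If $0\le\Delta\le\eta w$, then*
$$H(w+\Delta)-H(w)\le e^{\delta/2}\,\Delta\cdot\tilde c.$$

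*Proof:* See Appendix B. ∎

### B. Algorithm for Updating Link Weights

**Algorithm 1.** Start with $w_e=1/\bar c_e$ and all accounts zero. In each round:

1. Every router computes the targets (11) and the tables of Sec. IV.
2. Every link with $f_e>\theta\tilde c_e$ floods an alarm.
3. A link is *raised*, $w_e\leftarrow(1+\eta)w_e$, if it sent an alarm or if $b_e<\delta H(w)/E$. All raises are simultaneous.
4. Every router updates the accounts by (2).

The second kind of raise needs no message. It keeps the weights within a bounded ratio.

**Lemma 4.** *The weight sequence of Algorithm 1 is slow.*

*Proof:* We show that $b_e\ge\delta H/(2E)$ always holds. Initially $b_e=1$ and $H\le E$. In one round, $H$ grows by a factor of at most $1+\eta\le2$. For a raised link, $b_e/H$ therefore does not decrease. A link that is not raised had $b_e/H\ge\delta/E$, and this ratio at most halves.

Together with $b_e\le H$, this bounds the ratio of any two weights by $2EU/\delta=W$. ∎

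### C. Number of Alarms

**Theorem 2.** *Run Algorithm 1 for any number of rounds in the model of Sec. II-B, with feasibility in every round and churn $\nu$. Then:*

1. *Forwarding is loop-free in every round.*
2. *In every round without an alarm, $f\in(1+\varepsilon)\mathcal K$. If $\mathcal K$ is a box, each link has $f_e\le(1+\varepsilon)\bar c_e$ whenever that link itself sends no alarm.*
3. *The number of raises of each link, and hence its number of alarms, is at most*
$$\frac{4\Lambda}{\delta^2}\Big(\ln\frac E\delta+\frac\nu\delta\Big)=O\!\left(\frac{\log(NU/\varepsilon)}{\varepsilon^2}\Big(\log\frac N\varepsilon+\frac\nu\varepsilon\Big)\right).\tag{13}$$

*Proof:* Part 1 follows from Lemma 4 and Theorem 1. Part 2 follows from Lemma 3 and step 2 of the algorithm.

For part 3, let the rounds be $0,\dots,T-1$. For the analysis, add a round $T$ with the traffic and topology of round $T-1$. Write $H_q=H(w(q))$ and define
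$$P_q=\sum_{s,t}D_q(s,t)\,a_s^t(q),\qquad Z_q=(1+11\delta)H_q-P_q.$$

*Lower bound on $Z_q$.* If $f^*\in\mathcal K$ routes $D_q$ in $G_q$, then (12) gives
$$\sum_{s,t}D_q(s,t)\,d_s^t(q)\le w(q)\cdot f^*\le H_q.$$
By Theorem 1, $P_q\le(1+6\delta)H_q$. Hence
$$Z_q\ge5\delta H_q.\tag{14}$$

*Change in $P_q$.* For a pair connected in $G_q$, Lemma 1 gives
$$a_s^t(q+1)\le(1+6\delta+2\eta)\,d_s^t(q)\le2d_s^t(q).$$
The departing traffic is routed in $G_q$ by a vector in $\nu_q\mathcal K$. So the sum of its demands times its new accounts is at most $2\nu_qH_q$. Arriving traffic can only add to $P_{q+1}$. With (3), we obtain
$$P_{q+1}\ge P_q+\Delta\cdot f-2\nu_qH_q.$$

*Change in $Z_q$.* Since $(1+11\delta)e^{\delta/2}\le\theta$, Lemma 3 now gives
$$Z_{q+1}-Z_q\le\sum_e\Delta_e(\theta\tilde c_e-f_e)+2\nu_qH_q.$$
A link that sent an alarm contributes a negative term. Any other raised link contributes at most $\theta\eta b_e\le\theta\eta\delta H_q/E$. Let $n_q$ be the number of links raised in round $q$. From (14) and $\theta/5\le1/3$,
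$$Z_{q+1}\le Z_q\Big(1+\frac{\eta n_q}{3E}+\frac{\nu_q}{\delta}\Big).\tag{15}$$

*Counting.* Let $Q$ be the largest number of raises of any link. Then $\sum_qn_q\le EQ$, and $Z_0\le2E$. By (12), $H_T\ge(1+\eta)^Q\ge e^{5\eta Q/6}$. Combining (14) and (15),
$$5\delta\,e^{5\eta Q/6}\le Z_T\le2E\,e^{\eta Q/3+\nu/\delta}.$$
Thus $\eta Q/2\le\ln(E/\delta)+\nu/\delta$. This is (13), because $2/\eta=4\Lambda/\delta^2$. ∎

At most $EQ$ rounds contain a raise. So if the traffic and topology stop changing, the protocol comes to rest after finitely many rounds, with loads in $(1+\varepsilon)\mathcal K$.

The proof of part 3 uses only that every alarm is truthful in the round in which it is sent. It remains valid if overloaded links are sometimes silent, for instance if they speak one at a time. A link repair can be handled by restarting the algorithm, which restarts the count.

### D. When the Optimal Cost Is Unknown

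Let $\Phi$ be continuous, convex and nondecreasing, with $\Phi(0)=0$. Let $\Phi_q^*$ be the optimal value of COMMODITY for $D_q$ in $G_q$. Suppose that the routers know a bound $0<B_0\le\Phi_0^*$. Put $R=\Phi(c)/B_0$ and $U_c=\max_ec_e/\min_ec_e$.

Let $\mathcal K_j$ be the set (1) with $B=B_j=(1+\varepsilon)^jB_0$. The routers run Algorithm 1 with $\mathcal K_0$. Whenever the number of raises of some link exceeds (13) with $\nu=0$, they restart with the next set.

**Corollary 1.** *Suppose that demands never decrease and that COMMODITY stays feasible as links fail. Then each link sends*
$$O\big(\varepsilon^{-3}\log(2R)\,\log(N/\varepsilon)\,\log(NRU_c/\varepsilon)\big)$$
*alarms in total, and every round $q$ without an alarm has*
$$\Phi\big(f/(1+\varepsilon)^2\big)\le\Phi_q^*.$$
*For MLU, the utilization of a link exceeds $(1+\varepsilon)^2\Phi_q^*$ only in rounds in which that link sends an alarm.*

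*Proof:* By convexity, every $\mathcal K_j$ contains $c/R$. So it is acceptable, with $U\le RU_c$.

By Theorem 2, the routers leave $\mathcal K_j$ only if feasibility failed in some round, that is, only after $\Phi_q^*>B_j$. The value $\Phi_q^*$ is nondecreasing in $q$ and at most $\Phi(c)$. Therefore the current level always has $B_j\le(1+\varepsilon)\Phi_q^*$, and at most $2+\log_{1+\varepsilon}R$ levels are used. At each level a link sends at most one alarm more than (13) allows. This gives the count.

A round without an alarm has $\Phi(f/(1+\varepsilon))\le B_j$. By convexity, dividing the argument once more by $1+\varepsilon$ divides this bound by $1+\varepsilon$. For MLU, $\mathcal K_j$ is a box with $\bar c_e\le B_jc_e$, and part 2 of Theorem 2 applies to each link separately. ∎

## VI. LIMITS ON OTHER PROTOCOLS

### A. Precomputed Link State Is Not Enough

Could an operator who knows the traffic matrix prepare for failures by attaching a few more weights to each link? In a *static scheme*, the operator floods a string of $S$ bits that depends arbitrarily on $D$. After a failure, each router computes its splitting ratios from this string and the surviving topology. For each destination, the links with positive ratios must form an acyclic graph, and all traffic must be delivered.

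Chiesa, Rétvári and Schapira [17] showed that destination-based routing can be far from optimal when nothing is known about the traffic. The next theorem bounds how much must be known.

**Theorem 3.** *Let $\alpha\ge1$ and $n\ge2\alpha$ be powers of two. There is a network with $N=3n$ nodes and fewer than $5n$ duplex links, with symmetric capacities in $\{1,n^2\}$, that has the following property. Any static scheme whose MLU is within a factor $\alpha$ of optimal, for every traffic matrix and every failure of $1+\log_2n$ duplex links that leaves the network connected, has*
$$S\ge\frac{N^2}{36\alpha^2}.$$

*Proof:* Let $k=2\alpha$. Take a core node $p$, sources $s_1,\dots,s_n$, and a complete binary tree with root $o$ and leaves $t_1,\dots,t_n$. Join each source to $o$ by a link of capacity 1. Join each source and each leaf to $p$. These links and the tree links have capacity $n^2$.

Divide the sources into groups of size $k$. For each group and each $t_j$, choose one member, which is *active* for $t_j$ and sends it $k$ units. The other members send it nothing. Each $t_j$ thus receives $n$ units.

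In scenario $j$, fail the link between $t_j$ and $p$, and the $\log_2n$ tree links that branch off the path from $o$ to $t_j$. The network stays connected. All traffic for $t_j$ must cross the $n$ unit links $(s_i,o)$, so the MLU is at least 1. This value is attained: each active source sends one unit directly to $o$, and one unit through $p$ to each other member of its group, which passes it to $o$. The remaining traffic goes through $p$.

Now fix a traffic matrix of this form and the scheme's string for it. Let $I_j$ be the set of sources to which $p$ gives a positive ratio for destination $t_j$ in scenario $j$.

A source in $I_j$ cannot forward back to $p$, so it sends all its traffic for $t_j$ to $o$. Since $k>\alpha$, *no source in $I_j$ is active for $t_j$*.

An inactive source outside $I_j$ can receive traffic for $t_j$ only from $o$, and then it cannot forward to $o$. So at most $n/k+|I_j|$ unit links carry this traffic into $o$. Hence $n\le\alpha(n/k+|I_j|)$, that is,
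$$|I_j|\ge n/k.$$

The string determines all of $I_1,\dots,I_n$. If the active sources are chosen uniformly and independently, they avoid these sets with probability
$$\prod_j\ \prod_{\text{groups }C}\Big(1-\frac{|I_j\cap C|}{k}\Big)\le e^{-n^2/k^2}.$$
One string therefore serves at most this fraction of the matrices. So $2^S\ge e^{n^2/k^2}$, and $S\ge n^2/k^2=N^2/(36\alpha^2)$. ∎

On these networks, polylogarithmically many static bits per link leave a gap of $\sqrt N/\mathrm{polylog}\,N$. On the same matrices and failures, REFT comes to rest at an MLU of at most $1+\varepsilon$ after $O(\varepsilon^{-2}\log^2(N/\varepsilon))$ alarms per link.

### B. Counting per Link, and Paying for Churn

**Proposition 2.** *Let $\varepsilon<1/2$, and consider any deterministic protocol that fixes its tables before seeing the traffic of the round. With $\mathcal K$ the unit box, there are feasible executions in which:*

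1. *$\nu=0$, and $E/4$ rounds have loads outside $(1+\varepsilon)\mathcal K$, for any $E$ divisible by 4;*
2. *$\nu\le T$, and some link has load above $1+\varepsilon$ in at least $T/2$ rounds, for any positive integer $T$.*

*Proof:* Take the two paths $s\to x\to t$ and $s\to y\to t$, with unit demand from $s$ to $t$. One of $(s,x)$ and $(s,y)$ carries at least half of this demand. Add a unit demand from $s$ to the head of that link. The traffic is still routable, but the link has load at least $3/2$.

For part 1, use $E/4$ disjoint copies and add such a demand to a new copy in each round. For part 2, use one copy and choose the added demand afresh in each of $T$ rounds. ∎

For fixed $\varepsilon<1/2$, Theorem 2 is thus optimal in its model up to polylogarithmic factors. This holds both for the number of alarms per link and, when $\nu=0$, for the number of rounds with an alarm.

## VII. CONCLUDING REMARKS

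The result of [1] is that a small amount of state per link can describe an optimal routing. We have shown that the links can produce the state for a near-optimal routing themselves, one bit at a time, and maintain it through any sequence of failures that leaves the traffic routable. The forwarding mechanism is unchanged. What changes is the traffic-splitting rule, which uses relative gaps and remembers how much each source has been charged.

The guarantees have limits. They assume synchronous rounds and real arithmetic, and we have not evaluated the protocol experimentally. They bound how often a link is overloaded, but not by how much. For fixed traffic and topology, our bound on the time until all links are quiet together is $E$ times a polylogarithm. We do not know whether a single loop-free table per destination allows this time to be polylogarithmic. Nor do we know whether Theorem 1 holds for tables that depend only on the current weights.

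## APPENDICES

### A. Proof of Lemma 2

By (8a), it suffices to prove (9) for $\phi^{\rm old}$. In round 0, the old potentials and the accounts are zero, so $F_0(\phi^{\rm old})=\sum_ud_u$.

Suppose that the admissible $\phi$ of round $q$ satisfies (9), so that Lemma 1 applies. We keep $\phi$ fixed and turn $F_q$ into $F_{q+1}$ in three steps. Below, $r$, $z$, $\Gamma$, $g$, $w$ and $d$ have their values from round $q$.

*Step 1: update the accounts.* Traffic is split in proportion to $\Gamma$, so for every $u\ne t$,
$$g_u\sum_v\Gamma_{u,v}=\sum_v\Gamma_{u,v}(\Delta_{u,v}+g_v),\qquad g_t=0.$$
Summing over $u$ gives $\sum_{u\ne t}\operatorname{net}(u)\,g_u=\Delta\cdot\Gamma$. By (8b) and $g\ge0$,
$$(1-\delta)\sum_{u\ne t}e^{z_u}g_u\le\Delta\cdot\Gamma.\tag{16}$$
Lemma 1 gives $\lambda g_u/d_u\le2\eta\lambda=\delta$. Also $e^y-1\le e^\delta y$ for $0\le y\le\delta$. Replacing $a_u$ by $a_u+g_u$ therefore increases the second sum of (6) by
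$$\sum_{u\ne t}d_ue^{z_u}\big(e^{\lambda\kappa g_u/d_u}-1\big)\le\lambda\kappa e^\delta\sum_{u\ne t}e^{z_u}g_u\le\lambda(1-\delta)\,\Delta\cdot\Gamma.\tag{17}$$
The last inequality uses (16), $\kappa=(1-\delta)^3$ and $(1-\delta)e^\delta\le1$.

*Step 2: update the weights in the first sum.* Fix $e=(u,v)$ and let $\ell=\phi_u-\phi_v$. As a function of its weight $y$, the term of this link is
$$J(y)=y\,\Psi(\rho(y)),\qquad\rho(y)=\lambda(\ell/y-1).$$
By convexity, $\Psi(\rho)\le\rho\Psi'(\rho)$. Hence
$$J'(y)=\Psi(\rho)-(\lambda+\rho)\Psi'(\rho)\le-\lambda\Psi'(\rho).$$
We claim that, for $w_e\le y\le w_e+\Delta_e$,
$$\Psi'(\rho(y))\ge(1-\delta)\Gamma_e-\delta.$$
This is trivial if $\Gamma_e=0$. Otherwise $0<\ell\le(1+\delta)w_e$, so $\rho(y)\ge r_e-\lambda\eta(1+\delta)\ge r_e-\delta$. Then
$$\Psi'(\rho(y))\ge e^{-\delta}(\Gamma_e+1)-1\ge(1-\delta)\Gamma_e-\delta.$$
Integrating over $y$ and summing over the links shows that the first sum of (6) changes by at most
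$$-\lambda(1-\delta)\,\Delta\cdot\Gamma+\Lambda\sum_e\Delta_e.\tag{18}$$

*Step 3: update the topology and the distances.* Removing links and nodes deletes nonnegative terms. The distance of a remaining node cannot decrease. For any real constant $A$, the derivative of $y\,e^{A/y}$ with respect to $y>0$ is $e^{A/y}(1-A/y)\le1$. So the term of node $u$ grows by at most $d_u(q+1)-d_u(q)$.

The terms in $\Delta\cdot\Gamma$ in (17) and (18) cancel. Therefore
$$F_{q+1}(\phi)\le F_q(\phi)+\Lambda\sum_e\Delta_e+\sum_u\big(d_u(q+1)-d_u(q)\big),$$
which proves (9) for $\phi^{\rm old}$ in round $q+1$. ∎

### B. Proof of Lemma 3

For each $e$, the set $\mathcal K$ contains the vector that equals $\bar c_e$ on $e$ and zero elsewhere. By convexity, $\bar c/E\in\mathcal K$.

If $x_e\ge e^{-\Lambda}$, then $x_e^{1-\gamma}\le e^\delta x_e$, because $\gamma\Lambda=\delta$. Otherwise $x_e^{1-\gamma}\le e^\delta e^{-\Lambda}$. Since $e^{-\Lambda}\le\delta/E$, in both cases
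$$\tilde c_e\le e^\delta\big(\bar c_ex_e+\delta\,\bar c_e/E\big).$$
Thus $\tilde c\in e^\delta(1+\delta)\mathcal K$. The first claim follows from $\theta e^\delta(1+\delta)\le1+20\delta$, which holds for $\delta\le1/20$.

For the second claim, note that every $x_e$ is positive. Otherwise, moving toward the feasible point $(1/E,\dots,1/E)$ would increase the objective of (10) at an infinite rate. The first-order optimality condition gives, for every feasible $x'$,
$$\sum_eb_e\,x_e^{-\gamma}x'_e\le H(w).\tag{19}$$
Let $\eta_e=\Delta_e/w_e\in[0,\eta]$. By the weighted arithmetic–geometric mean inequality,
$$(1+\eta_e)(x'_e)^{1-\gamma}\le(1-\gamma)\,x_e^{-\gamma}x'_e+\gamma\,(1+\eta_e)^{1/\gamma}x_e^{1-\gamma}.$$
Multiply by $b_e$, sum over $e$, apply (19) and maximize over $x'$. This yields
$$H(w+\Delta)\le H(w)+\sum_e\gamma\big((1+\eta_e)^{1/\gamma}-1\big)\,b_ex_e^{1-\gamma}.$$
Finally, $\gamma((1+\eta_e)^{1/\gamma}-1)\le\eta_ee^{\eta/\gamma}=\eta_ee^{\delta/2}$, and $\eta_eb_ex_e^{1-\gamma}=\Delta_e\tilde c_e$. ∎

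### C. Proof of Proposition 1

Scale the weights, accounts and potentials so that $\min_ew_e=1$. Each of $N$, $W$ and $1/\delta$ is at most $e^\lambda$.

Let $\mathcal S$ be the set of potentials that satisfy (9). By Lemma 2, it contains $\phi^{\rm old}$ and hence the minimizer. On $\mathcal S$, Lemma 1 gives $r_e\le\Lambda$, $z_u\le\Lambda$ and $-\delta d_u\le\phi_u\le(1+\delta)d_u$. So $\mathcal S$ lies in a ball of radius $e^{O(\lambda)}$ about the origin, and $e^{z_u}\ge e^{-2\lambda}$ on $\mathcal S$.

Moving every coordinate by at most $1/\lambda$ changes each $r_e$ and $z_u$ by at most 2. Within this distance of $\mathcal S$, both $F_q$ and its gradient therefore have Lipschitz constant at most some $M=e^{O(\lambda)}$.

Suppose that $\phi\in\mathcal S$ is within $\xi$ of the minimum value, and let $\sigma=|\partial F_q/\partial\phi_u|$ at $\phi$. A step of length $\min(\sigma/M,1/\lambda)$ in coordinate $u$ shows that
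$$\min\{\sigma^2/(2M),\ \sigma/(2\lambda)\}\le\xi.$$
Take $\xi=e^{-C\lambda}$ with a large enough absolute constant $C$. Then $\sigma\le\lambda\delta e^{-2\lambda}$, which implies (8b).

The points within $\xi$ of the minimum value include a ball of radius $e^{-O(\lambda)}$ about the minimizer. In dimension at most $N$, the central-cut ellipsoid method [18] visits such a point within $O(N^2\log\chi)$ iterations, where $\chi$ is the ratio of the starting radius to the radius of this ball. Here that is $O(N^2\lambda)$ iterations. Return the best point visited, or $\phi^{\rm old}$ if it is better. The result satisfies (8a), so it lies in $\mathcal S$, and therefore it satisfies (8b). ∎
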